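# An All-or-Nothing Law for the Privacy of Many Posterior Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A few samples from a Bayesian posterior can be differentially private, but the guarantee is lost once the samples greatly outnumber the records. The adversary who defeats it knows every record but one. We ask how many records must be unknown for $N$ samples to reveal nothing about a given one, and find a sharp answer for binary regression in fixed dimension with public covariates. The samples have an explicit capacity, determined by the Taylor expansion of the likelihood. If the entropy of the unknown labels exceeds it, the information about each label tends to zero. If the entropy falls short of it, all the labels can be recovered exactly. We prove this for every regular analytic model when $N$ is polynomial in the number of records, and for every $N$ in exponential families and probit-type models. With one parameter and $n$ unknown labels of entropy $H$ each, the transition is at $\ln N\sim 2Hn$ for logistic regression and at $\ln N\sim\sqrt{2Hn\ln n}$ for probit regression. The difference comes from Picard's theorem.

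## 1. Introduction

A Bayesian analysis is often published as a file of posterior samples. Dimitrakakis et al. (2017) showed that this can protect the data: if the log-likelihood is $L$-Lipschitz in the dataset, then $N$ samples are $2NL$-differentially private. The guarantee weakens as $N$ grows. In a typical model with $n$ records, no guarantee of this kind survives $N/n\to\infty$.

That failure concerns an adversary who is missing a single record. The same authors suggested a second way to measure privacy, in which the dataset is an unknown parameter and the adversary estimates it from the samples. They did not carry this out for a concrete family. We do so, in order to ask how the number of samples that can safely be released depends on the adversary's ignorance.

*Summary of setting.* A statistician $\mathscr B$ and a computationally unbounded adversary $\mathscr A$ interact as follows.

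1. $\mathscr B$ announces a regression model and a prior.
2. $\mathscr B$ observes $n$ records, each made of a covariate and a binary label.
3. $\mathscr A$ is told all the covariates and all but $m$ of the labels.
4. $\mathscr B$ publishes $N$ independent posterior samples.
5. $\mathscr A$ estimates the missing labels.

The posterior has width about $n^{-1/2}$. The samples therefore measure a Taylor coefficient of degree $j$ of the log-likelihood to within roughly $(n/j)^{j/2}N^{-1/2}$. Each coefficient is a weighted sum of the labels, and adding up the digits revealed gives a number that we call the capacity. The main difficulty is to show that almost none of these digits is redundant, even when the number of coefficients grows as a power of $n$.

Our contributions are the following.

- We prove an all-or-nothing law: the labels pass from hidden to completely exposed when the capacity crosses their entropy.
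- For polynomially many samples, we determine the critical number of unknown labels in every regular analytic model. It is an explicit multiple of $\ln n$.
- Among these models, we show that only exponential families withstand exponentially many samples.
- For probit and many other links, with $d$ parameters, we locate the transition whenever $m/\ln n\to\infty$:
$$\ln N\sim\Big[2\,(d+1)!\,Hm\Big(\ln n-\frac{\ln m}{d+1}\Big)^{d}\Big]^{1/(d+1)} .$$
To leading order in $\ln N$, no regular analytic model with the same $d$ and $H$ allows earlier reconstruction.

*Paper organisation.* Section 2 defines the model and its capacity. Section 3 determines which datasets have similar posteriors, and Section 4 derives the main results. Section 5 treats examples, and Section 6 discusses earlier work. The longer proofs are in Appendices A and B.

## 2. Problem Setting

### 2.1 Definitions and Notation

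A model is given by its log-odds
$$g(z,\theta)=\ln\frac{P_\theta(1\mid z)}{P_\theta(0\mid z)},\qquad z\in\mathbb R^p,\quad\theta\in\Theta\subset\mathbb R^d .$$
The records $(z_i,y_i)$, $i\le n$, are i.i.d., with $y_i\sim P_{\theta^\star}(\cdot\mid z_i)$. Let $H$ be the conditional entropy of $y_1$ given $z_1$, in nats. The secret is $Y=(y_1,\dots,y_m)$, and $\mathscr A$ knows $W=(z_1,\dots,z_n,y_{m+1},\dots,y_n)$.

Given $W$, let $\pi_y$ be the posterior density under the prior $\xi$ when the secret equals $y\in\{0,1\}^m$. The release $\hat\Theta=(\theta^{(1)},\dots,\theta^{(N)})$ is i.i.d. from $\pi_Y$. We measure the leakage of one label, and of all the unknown labels, by
$$I_m=I(y_1;\hat\Theta\mid W),\qquad J_m=I(Y;\hat\Theta\mid W).$$

The model, the prior and $\theta^\star$ are fixed. All limits are taken as $n\to\infty$ with $m\le n$ and $m\to\infty$, and inequalities are asserted for large $n$. Positive constants $c,C$ may change between occurrences and do not depend on $n,m,N$. We write $u=\theta-\theta^\star$ and $[x]_+=\max\{x,0\}$.

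### 2.2 Our Main Assumptions

The first assumption is in force throughout.

**Assumption 1 (Regular analytic model).** The covariates have a bounded density supported in a cube $Q=[-B,B]^p$. The set $\Theta$ is compact and convex, with $\theta^\star$ in its interior. The prior density lies between two positive constants on $\Theta$. The function $g$ is real-analytic near $Q\times\Theta$, and
$$\mathbb E\,[g(z,\theta)-g(z,\theta^\star)]^2\ge c|\theta-\theta^\star|^2,\qquad\theta\in\Theta. \tag{1}$$
Finally, $g(z,\theta)-g(z,\theta^\star)$ is not a function of $\theta$ alone.

Such a model meets the Lipschitz condition of Dimitrakakis et al. for the Hamming metric on labels, with $L=\max|g|$.

Expand
$$g(z,\theta^\star+u)=g(z,\theta^\star)+\sum_{|\alpha|\ge1}\varphi_\alpha(z)u^\alpha .$$
Go through the $\varphi_\alpha$ in order of degree, and discard any that is a linear combination of earlier ones and the constant function. Call the survivors $\tau_1,\tau_2,\dots$ and their degrees $j_1\le j_2\le\cdots$. There is at least one survivor. Let $r_j$ be the number of degree $j$, and put $K_k=r_1+\dots+r_k$. Then
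$$r_j\le\bar r_j:=\binom{j+d-1}{d-1}.$$
The labels follow a possibly curved exponential family exactly when $K_\infty<\infty$, in the sense that the functions $g(\cdot,\theta)$ span a finite-dimensional space.

**Definition (Capacity).** Put $\lambda_j=j\ln(n/j)$, which increases for $j\le n/e$. Define
$$\Gamma_k(N)=\frac12\sum_{j=1}^{k}r_j\,[\ln N-\lambda_j]_+,\qquad\Gamma(N)=\Gamma_{\lfloor n/e\rfloor}(N).$$
Define $\bar\Gamma(N)$ in the same way with $\bar r_j$ in place of $r_j$.

To use an unbounded number of coefficients, we need more structure.

**Assumption 2 (Meromorphic link).** We have $p=d$, $\theta^\star\ne0$ and $P_\theta(1\mid z)=F(z\cdot\theta)$. The link $F:\mathbb R\to(0,1)$ has positive derivative and extends to a meromorphic function on $\mathbb C$ that takes the value $0$ or $1$ somewhere.

Under Assumption 2 we change coordinates linearly, enlarging $Q$ if necessary, so that $\theta^\star$ is the first basis vector. Lemma 14 shows that $r_j=\bar r_j$ for all $j$ in this case.

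### 2.3 Summary of Results

We show that the transition occurs at $\Gamma(N)=mH$ in each of three regimes:

- **(P)** $m=O(\ln n)$, with any model.
- **(E)** $K_\infty<\infty$, with any $m$.
- **(M)** Assumption 2 holds, with any $m$.

Regime (P) settles the case of polynomial $N$. Outside these regimes, we prove the upper bound $J_m\le\bar\Gamma(N)+o(m)$ and give an attack that attains $\Gamma_k(N)$ for every fixed $k$.

## 3. Resolution of the Posterior Distribution

Given $W$, call $y$ *regular* if
$$m^{-3}n^{d/2}e^{-Cn|u|^2}\le\pi_y(\theta)\le m^{3}n^{d/2}e^{-cn|u|^2}\qquad\text{for all }\theta\in\Theta. \tag{2}$$

**Lemma 1.** *For suitable constants in (2), $Y$ is regular with probability tending to one.*

With $C_1$ a sufficiently large constant, set
$$S_l(y)=\sum_{i\le m}y_i\tau_l(z_i),\quad b_l=\frac{\ln N-\lambda_{j_l}}2,\quad D=\Big\lceil15\Big(1+\frac{\ln N}{\ln n}\Big)\Big\rceil,\quad\omega=(me^{D})^{C_1}.$$
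We will see that the samples determine $S_l$ to within $e^{-b_l}$, up to a factor $\omega$. The next lemma says that this factor is negligible. Call $N$ *moderate* if $\Gamma(N/2)\le2mH$.

**Lemma 2.** *Let $N$ be moderate. In regimes (P) and (M) take $k=D$. In regime (E) take the least $k$ with $K_k=K_\infty$. Then $k$ is bounded in (P) and (E), and in all three regimes*
$$k=o(\sqrt n),\qquad\Gamma_k(N)=\Gamma(N),\qquad K_k\,(D+\ln m)=o(m).$$

**Lemma 3.** *Let $y$ be regular.*

1. *In the setting of Lemma 2, let $y'$ be regular with as many ones as $y$. If $|S_l(y)-S_l(y')|\le e^{-b_l}/\omega$ for all $l\le K_k$, then $\mathrm{KL}(\pi_y\|\pi_{y'})\le1/N$.*
2. *In any model, let $\omega\le N$ and let $y'$ be arbitrary. If $|S_l(y)-S_l(y')|\ge\omega e^{-b_l}$ for some $l$ with $j_l\le\min\{D,\sqrt n\}$, then $\int(\sqrt{\pi_y}-\sqrt{\pi_{y'}})^2\ge4m/N$.*

## 4. Privacy and Reconstruction

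### 4.1 Information in the Samples

By the first part of Lemma 3, the samples reveal little beyond the rounded statistics.

**Theorem 4.** *In each of the three regimes, $J_m\le\Gamma(N)+o(m)$. In every model, $J_m\le\bar\Gamma(N)+o(m)$.*

### 4.2 A Dataset Estimator

The following attack does not use $\theta^\star$.

**Algorithm 1.** Input: $W$, $\hat\Theta$ and a tolerance $\eta>0$.

1. Let $\hat P$ be the law of the $m$ missing labels given their covariates under $\theta^{(1)}$. Let $\hat H$ be its entropy.
2. List all $y$ with $-\ln\hat P(y)\le\hat H+\eta m$.
3. Return a listed $y$ that maximises $\prod_{t=2}^N\pi_y(\theta^{(t)})$.

We must show that no wrong candidate has nearly the same statistics as $Y$. This rests on an anti-concentration bound whose dependence on the degree is only exponential.

**Lemma 5.** *Suppose that $j_q$ is bounded or that Assumption 2 holds. Let $z_1,\dots,z_s$ be independent, with densities on $Q$ bounded by a constant. Fix signs $\epsilon_i$ and put $\Delta_l=\sum_{i\le s}\epsilon_i\tau_l(z_i)$. There is an integer constant $C_0$ such that, if $s\ge C_0qj_q$, then for all $\delta_1,\dots,\delta_q>0$,*
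$$\mathbb P\big(|\Delta_l|\le\delta_l\text{ for all }l\le q\big)\le C^{qj_q}\prod_{l\le q}\delta_l .$$
*Moreover, $\mathbb P(|\Delta_1|\le\delta)\le C\delta^c$ for every $s\ge1$.*

**Theorem 6.** *Suppose that $k$ is bounded, or that Assumption 2 holds and $k\le\sqrt n$. Fix $\gamma>0$ and $0<\eta\le\gamma H/4$. If*
$$\Gamma_k(N)\ge(1+\gamma)mH\qquad\text{and}\qquad K_k(D+\ln m)=o(m),$$
*then Algorithm 1 returns $Y$ with probability tending to one.*

For bounded $k$, the second condition can always be arranged by discarding samples until $\ln N=O(m+\ln n)$.

### 4.3 The All-or-Nothing Law

We can now prove the main result.

**Theorem 7.** *In each of the regimes (P), (E) and (M),*
$$J_m=\min\{\Gamma(N),\,mH\}+o(m). \tag{3}$$
*Furthermore, for every fixed $\gamma\in(0,1)$:*

1. *If $\Gamma(N)\ge(1+\gamma)mH$, then $\mathscr A$ can recover all $m$ labels with probability tending to one.*
2. *If $\Gamma(N)\le(1-\gamma)mH$, then $I_m\to0$.*

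**Proof.** For part 1, discard samples until $N$ is the least integer satisfying the hypothesis. Then $N$ is moderate, so Lemma 2 and Theorem 6 apply.

Now hold $n$ and $N$ fixed and vary the number $i$ of unknown labels. The quantity $H-I_i$ is the entropy of $y_1$ given $\hat\Theta$, the covariates and $y_{i+1},\dots,y_n$. Hence $I_i$ is non-increasing in $i$. The chain rule and exchangeability of the records give
$$J_m=I_1+\dots+I_m. \tag{4}$$

The upper bound in (3) follows from Theorem 4 and $J_m\le mH$. For the lower bound, fix a small $\kappa>0$ and let $m'=\lfloor\min\{\Gamma(N)/H,m\}-\kappa m\rfloor$. When $m'\ge\kappa m$, part 1 applies with $m'$ unknown labels. Fano's inequality then gives $I_{m'}=H-o(1)$, so $J_m\ge m'(H-o(1))$. When $m'<\kappa m$, the minimum in (3) is at most $(2\kappa m+1)H$. Letting $\kappa\to0$ proves (3).

For part 2, let $m''=\lceil(1-\gamma)m\rceil$. By (3), both $J_m$ and $J_{m''}$ equal $\Gamma(N)+o(m)$. By (4), $(m-m'')I_m\le J_m-J_{m''}=o(m)$. ∎

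In part 2, Pinsker's inequality shows that the samples improve the chance of guessing a label by $o(1)$. Every dataset estimator therefore has expected Hamming error at least
$$m\,\mathbb E\min_{y\in\{0,1\}}P_{\theta^\star}(y\mid z)-o(m).$$
This is the error of an adversary who knows $\theta^\star$ and sees no samples.

Define the *critical number* $N^\star$ by $\Gamma(N^\star)=mH$. The capacity is convex in $\ln N$ and vanishes at $N=1$. Part 1 thus applies if $\ln N\ge(1+\gamma)\ln N^\star$, and part 2 applies if $\ln N\le(1-\gamma)\ln N^\star$.

### 4.4 Trading off Samples and Side Information

Suppose $r_1\ge1$ and $N/n\to\infty$. Applying part 1 with $m$ growing slowly shows that an adversary missing only one label can recover it. The release is then not $(\varepsilon,\delta)$-differentially private for any fixed $\varepsilon$ and $\delta<1$. Nevertheless, logarithmically many unknown labels suffice to hide one another.

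**Corollary 8.** *In any model, let $N=n^{a+o(1)}$ and suppose that*
$$m^\star=\frac{\ln n}{2H}\sum_{j\ge1}r_j\,[a-j]_+$$
*is positive. If $m\le(1-\gamma)m^\star$, all the labels can be recovered with probability tending to one. If $m\ge(1+\gamma)m^\star$, then $I_m\to0$.*

**Proof.** Here $\Gamma(N)\sim m^\star H$. Apply Theorem 7 in regime (P), and use the monotonicity of $I_m$ for larger $m$. ∎

At the other extreme, we obtain a characterisation of exponential families.

**Corollary 9.** *Let $m=n$. If $K_\infty<\infty$, then $\ln N^\star\sim2Hn/K_\infty$. Otherwise, for every $\kappa>0$, all the labels can be recovered from $\lceil e^{\kappa n}\rceil$ samples with probability tending to one.*

**Proof.** In the first case, $\Gamma(N)=\frac12K_\infty\ln N+O(\ln n)$. In the second, fix $k$ with $\kappa K_k\ge4H$. Then $\Gamma_k(N)\ge2Hn-O(\ln n)$ and $D=O(n/\ln n)$, so Theorem 6 applies. ∎

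## 5. Examples Satisfying our Assumptions

Take the covariates, parameter set and prior as in Assumption 1. For a link with positive derivative, (1) holds automatically because the covariates have a density.

**Lemma 10 (Logistic regression).** *If $g(z,\theta)=z\cdot\theta$, then $N^\star=n\,e^{2mH/d}$.*

Indeed, $r_1=d$ and every other $r_j$ is zero. The logistic function omits both $0$ and $1$ on the complex plane, so it escapes Assumption 2. By Picard's little theorem, no entire link can do so.

**Lemma 11 (Probit and related links).** *Let $\theta^\star\ne0$. Assumption 2 holds for every entire link with positive derivative on $\mathbb R$, including the probit and complementary log-log links. It also holds for $F(t)=\epsilon+(1-2\epsilon)/(1+e^{-t})$ with $0<\epsilon<1/2$. Under Assumption 2, if $m/\ln n\to\infty$, then*
$$\ln N^\star\sim\big[2\,(d+1)!\,Hm\,\ell^{\,d}\big]^{1/(d+1)},\qquad\ell=\ln n-\frac{\ln m}{d+1}.$$

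The link enters this formula only through $H$. In particular, adding any fixed rate of label noise to the logistic model lowers the critical number for $m=n$ from exponential to stretched exponential.

For meromorphic links of finite order, there is no third possibility. If $F$ omits $0$ and $1$, then $F/(1-F)$ is entire and has no zeros. By Hadamard's theorem it is the exponential of a polynomial, and we are in regime (E).

Assumption 2 does not allow an intercept, but Corollaries 8 and 9 do.

**Lemma 12 (Intercepts).** *Let $P_\theta(1\mid z)=F(\theta_0+z\cdot\theta')$, with $p=d-1$ and a non-zero true slope. If $F$ is the probit or complementary log-log link, then $r_j=\bar r_j$ for all $j$.*

## 6. Discussion

Long after differential privacy has failed, posterior samples still hide each label from an adversary who is missing enough of the others. This protection ends abruptly, at a point that can differ enormously between models with very similar fits.

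The protection is weaker in kind than differential privacy. It is an average over data drawn from the model, and it is asymptotic with the dimension fixed. Our attack is an exhaustive search and assumes exact, independent samples.

### 6.1 Related Work

*Privacy of posterior sampling.* The mechanism, and the view of the adversary as a dataset estimator, are due to Dimitrakakis et al. (2017). Their analysis of distinguishability yields a necessary condition: two datasets must be at distance of order at least $1/(LN)$. Guarantees for posterior samples were developed further by Wang et al. (2015), Geumlek et al. (2017), Zhou and Liu (2026) and Maciazek (2026). These are differential privacy guarantees, so they cannot reach the range $N\gg n$ of Section 4.4. The idea that an adversary's uncertainty can replace added noise is due to Bhaskar et al. (2011) and Bassily et al. (2013), among others.

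*Reconstruction.* The closest work is that of Wynne (2025). He attacks posterior samples by score matching and describes the recoverable features through a kernel, emphasising the role of sufficient statistics. We determine how many samples are needed when the secrets are labels. We know of no published threshold of this kind.

Reconstruction of a secret column goes back to Dinur and Nissim (2003). Kasiviswanathan et al. (2013) extended it to regression estimates, with the number of released quantities growing with the number of records. Balle et al. (2022) study an adversary who misses one record. For that adversary, Cairney-Leeming et al. (2026) find a transition under concentrated differential privacy.

*Techniques.* Likelihood derivatives and polynomial expansions are known to give approximately sufficient statistics (Michel, 1978; Huggins et al., 2017). The proof of Theorem 4 is a covering argument in the manner of Yang and Barron (1999). Balancing precision against entropy is familiar from number partitioning (Borgs et al., 2001). Deducing "nothing" from "all" by the chain rule is the area argument of coding theory (Méasson et al., 2008), and Reeves et al. (2019) proved an all-or-nothing law for sparse regression. The Fourier integral in Lemma 5 is analogous to the singular integral in Tarry's problem (Arkhipov et al., 2004). Lemma 13 is a standard Cartan–Remez estimate (see Brudnyi, 1999), which we prove for completeness.

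### 6.2 Future Directions

We do not know whether the threshold can be attained in time polynomial in $N$ and $n$. For probit regression with an intercept, we have located the transition only when $m=O(\ln n)$. For larger $m$, it may depend on how the complex zeros of the link are distributed.

## Appendix A. Proofs of Main Results

Cauchy's estimates give $|\varphi_\alpha|\le C^{|\alpha|}$ on $Q$. They also give, uniformly in $D\ge1$ and on $Q\times\Theta$,
$$\Big|g(z,\theta^\star+u)-g(z,\theta^\star)-\sum_{1\le|\alpha|\le D}\varphi_\alpha(z)u^\alpha\Big|\le(C|u|)^{D+1}. \tag{5}$$
For small $u$ this bounds the tail of the series. For $|u|\ge c$ it follows by bounding each term and enlarging $C$. We also use the identity
$$\ln\frac{\pi_{y'}}{\pi_y}=f+\text{const},\qquad f(u)=\sum_{i\le m}(y_i'-y_i)\,[g(z_i,\theta^\star+u)-g(z_i,\theta^\star)]. \tag{6}$$

**Lemma 13 (Small values).** *Let $U\subset\mathbb C^p$ be a product of bounded, connected open sets. Suppose it contains a real cube $Q$ and a product $E$ of compact sets. Let $f$ be holomorphic on $U$, with $\sup_U|f|\le e^M$ and $\max_E|f|\ge e^{-M}$, where $M\ge1$. Then*
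$$\operatorname{vol}\{z\in Q:|f(z)|\le\delta\}\le C\delta^{c/M}\qquad\text{for all }\delta>0,$$
*with constants depending only on $U,Q,E$.*

**Proof.** First let $p=1$. Rescale so that $|f|\le1$ and $|f(w)|\ge e^{-2M}$ at some $w\in E$. Let $\mathcal G$ be the Green function of $U$. The Riesz decomposition of the non-negative superharmonic function $-\ln|f|$ reads
$$-\ln|f|=v+\sum_a\mathcal G(\cdot,a),$$
where $v\ge0$ is harmonic and $a$ runs over the zeros of $f$ with multiplicity (Ransford, 1995). For $x\in Q$,
$$v(x)\le Cv(w),\qquad\mathcal G(x,a)\le C\,\mathcal G(w,a)\big(1+[-\ln|x-a|]_+\big).$$
To see this, fix a connected open set $U'\supset Q\cup E$ that is relatively compact in $U$. Harnack's inequality handles $v$ and the zeros outside $U'$. For $a\in U'$, use $\mathcal G(w,a)\ge c$ and $\mathcal G(x,a)\le\ln(\operatorname{diam}U/|x-a|)$.

Since $v(w)+\sum_a\mathcal G(w,a)\le2M$, there are non-negative weights with $\sum_a\mu_a\le1$ such that
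$$-\ln|f(x)|\le C'M\Big(1+\sum_a\mu_a[-\ln|x-a|]_+\Big).$$
By Jensen's inequality,
$$\int_Q|f|^{-1/(2C'M)}\le e^{1/2}\sup_{a\in\mathbb C}\int_Q(1+|x-a|^{-1/2})\,dx\le C .$$
Markov's inequality finishes this case.

For general $p$, apply the case $p=1$ to one coordinate at a time. This produces $z^\circ\in Q$ with $|f(z^\circ)|\ge e^{-CM}$. For each $z\in Q$, the function $s\mapsto f(z^\circ+s(z-z^\circ))$ is holomorphic on a fixed neighbourhood of $[0,1]$. Apply the case $p=1$ to it with $E=\{0\}$, and integrate in polar coordinates about $z^\circ$. ∎

Taking $U$ to be the polydisc of radius $2$ and $E$ the unit torus gives the following consequence.

$(*)$ A polynomial of degree at most $D$ with a coefficient of modulus at least $b$ has modulus at least $be^{-CD}$ on half of $[-1,1]^d$.

**Proof of Lemma 1.** Let $\Lambda(u)$ be the log-likelihood ratio of $\theta^\star+u$ to $\theta^\star$ on all $n$ records. Its Hessian has norm at most $Cn$, and $\mathbb E|\nabla\Lambda(0)|^2\le Cn$. With probability tending to one, $|\nabla\Lambda(0)|^2\le n\ln m$. On that event, $\Lambda(u)\ge-\ln m-Cn|u|^2$.

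By continuity, (1) holds with a smaller constant on a compact neighbourhood $\Theta'$ of $\Theta$. For bounded log-odds, squared Hellinger distance is comparable to the squared difference of log-odds. Hence, for some $c_2>0$, we have $\mathbb E e^{\Lambda(v)/2}\le e^{-2c_2n|v|^2}$ on $\Theta'-\theta^\star$. It follows that
$$X=n^{d/2}\int_{\Theta'-\theta^\star}e^{\Lambda(v)/2+c_2n|v|^2}\,dv$$
has bounded expectation.

Restrict this integral to the ball of radius $n^{-1/2}$ about $u$. On that ball, $\Lambda$ has mean at least $\Lambda(u)-C$, and $|v|^2$ has mean at least $|u|^2$. Jensen's inequality gives $X\ge c\,e^{\Lambda(u)/2+c_2n|u|^2}$. With probability tending to one, therefore, $\Lambda(u)\le\ln m-2c_2n|u|^2$ throughout $\Theta-\theta^\star$.

The two bounds place $\int e^\Lambda d\xi$ between $cm^{-1}n^{-d/2}$ and $Cmn^{-d/2}$. This gives (2). ∎

**Proof of Lemma 2.** The contribution of $\tau_1$ to $\Gamma(N/2)$ shows that $\ln N\le C(m+\ln n)$. Thus $D\le C(1+m/\ln n)=o(m)$, and $D$ is bounded in (P). In (P) and (E), both $k$ and $K_k$ are therefore bounded.

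In (M), let $x=\ln(N/2)/\ln n$ and suppose $x\ge2$. Since $\lambda_j\le j\ln n$, the terms with $j\le\min\{x/2,n/e\}$ give
$$2mH\ge c\,x\min\{x,n\}^d\ln n .$$
Hence $D\le C(1+m/\ln n)^{1/(d+1)}=o(\sqrt n)$, and this also holds if $x<2$. As $K_D\le(D+1)^d$,
$$K_D(D+\ln m)\le C(1+m/\ln n)+Cm^{d/(d+1)}\ln m=o(m).$$

Finally, the terms of $\Gamma(N)$ beyond $k$ vanish. In (E) this is because $r_j=0$. In (P) and (M) it is because $\lambda_j\ge\lambda_D\ge\frac D2\ln n\ge\ln N$. ∎

**Proof of Lemma 3.** *Part 1.* With $K=K_k$, we can write
$$g(z,\theta^\star+u)-g(z,\theta^\star)=\chi_0(u)+\sum_{l\le K}\tau_l(z)\chi_l(u)+R(z,u),\qquad|\chi_l(u)|\le C|u|^{j_l}\ \ (l\ge1).$$
In (M) this is the Taylor expansion (5), so $|R|\le(C|u|)^{D+1}$. In (P) we obtain the same by expressing each $\varphi_\alpha$ in (5) through constants and the $\tau_l$ with $j_l\le|\alpha|$.

In (E) we may take $R=0$. The left side lies in the span of $1,\tau_1,\dots,\tau_K$ for small $u$, and hence for all $u$ by analytic continuation. Its coordinate $\chi_l$ is analytic and has no terms of degree below $j_l$.

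Write $\pi=\pi_y$, $\pi'=\pi_{y'}$ and $T=\int(\pi'-\pi)\ln(\pi'/\pi)$, so that $\mathrm{KL}(\pi\|\pi')\le T$. Let $G$ be the upper bound in (2). The mean value theorem gives $(\pi'-\pi)^2\le G\,(\pi'-\pi)\ln(\pi'/\pi)$. By (6) and Cauchy–Schwarz,
$$T=\int f(\pi'-\pi)\le\|f\|_{L^2(G)}\sqrt T,\qquad\text{so}\qquad T\le\|f\|_{L^2(G)}^2 .$$

Gaussian moments satisfy $\int|u|^{2j}G\le m^3C^je^{-\lambda_j}$. The term $\chi_0$ cancels from $f$, because $y$ and $y'$ have equally many ones. The terms with $1\le l\le K$ contribute at most
$$\sum_{l\le K}\frac{e^{-b_l}}{\omega}\,m^{3/2}C^{j_l}e^{-\lambda_{j_l}/2}\le\frac{Km^{3/2}C^k}{\omega\sqrt N}\le\frac1{2\sqrt N}$$
to $\|f\|_{L^2(G)}$. If $R\neq0$, then $D+1\le\sqrt n$, and $R$ contributes at most
$$m^{5/2}(Cn^{-1/4})^{D+1}\le n^{5/2-D/5}\le\frac1{2\sqrt N}.$$

*Part 2.* Let $j=j_l$ and $\sigma=\sqrt{j/n}\le n^{-1/4}$. Let $P$ be the Taylor polynomial of degree $D$ of $\ln(\pi_{y'}/\pi_y)$ at $u=0$. By (5), its error on $[-\sigma,\sigma]^d$ is at most $mn^{-D/5}\le N^{-1/2}$.

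The polynomial $v\mapsto P(\sigma v)$ has a coefficient of modulus $|S_l(y')-S_l(y)|\sigma^j\ge\omega/\sqrt N$. By $(*)$, on half of $[-\sigma,\sigma]^d$,
$$|\ln(\pi_{y'}/\pi_y)|\ge(\omega e^{-CD}-1)/\sqrt N\ge\sqrt{\omega/N}.$$
By (2), this set has $\pi_y$-probability at least $m^{-3}e^{-CD}$. Since $(e^{x/2}-1)^2\ge c\min\{1,x^2\}$ and $\omega\le N$,
$$\int(\sqrt{\pi_{y'}}-\sqrt{\pi_y})^2\ge c\,m^{-3}e^{-CD}\omega/N\ge4m/N .\qquad∎$$

**Proof of Theorem 4.** As $J_m\le mH$, we may assume that $N$ is moderate. Take $k$ from Lemma 2 and put $K=K_k$. Define a summary $V$ of $(Y,W)$ as follows. If $Y$ is not regular, $V$ is a special symbol. Otherwise $V$ records $\sum_{i\le m}y_i$ and the integers $\lfloor\omega e^{b_l}S_l(Y)\rfloor$ for $l\le K$.

Since $|S_l|\le mC^{j_l}$, the $l$-th integer takes at most $\omega^3e^{[b_l]_+}$ values. By Lemma 2, the entropy of $V$ is at most
$$\Gamma(N)+3K\ln\omega+\ln(m+2)=\Gamma(N)+o(m).$$

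Condition on $W$ and on a non-special value of $V$, and fix a $y'$ with that summary. The conditional information between $Y$ and $\hat\Theta$ is at most the mean of $N\,\mathrm{KL}(\pi_Y\|\pi_{y'})$, which is at most $1$ by Lemma 3. The special value has probability $o(1)$ and conditional information at most $m\ln2$. The chain rule proves the first claim.

For the second claim, let the $\tau_l$ list all the $\varphi_\alpha$, discarding none. The arguments for regime (M) here, in Lemma 2 and in Lemma 3(1) use only the counts $\bar r_j$ and Cauchy's estimates. They therefore apply with $\bar\Gamma$ in place of $\Gamma$. ∎

**Proof of Lemma 5.** Let $t\in\mathbb R^q$ be a unit vector and $f=\sum_{l\le q}t_l\tau_l$. Some partial derivative $f'=\partial_\nu f$ satisfies the hypotheses of Lemma 13 with $M=Cj_q$, for fixed $U$ and $E$. Under Assumption 2, this is Lemma 14. For bounded $j_q$, take $E=Q$ and a thin complex neighbourhood $U$. The claim then follows from compactness of the unit sphere, since no such $f$ is constant.

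Let $T\ge e^{6M}$ and $\mu=T^{-1/3}$. Split
$$\int_Qe^{iTf}=\int_Qe^{iTf}\frac{\mu^2}{\mu^2+f'^2}+\int_Qe^{iTf}f'\cdot\frac{f'}{\mu^2+f'^2}.$$
The first integral has modulus at most $\operatorname{vol}\{|f'|\le\sqrt\mu\}+C\mu\le CT^{-c/M}$.

Integrate the second by parts in $z_\nu$. The function $x/(\mu^2+x^2)$ is bounded by $1/\mu$ and its derivative by $1/\mu^2$. Also $|\partial_\nu f'|\le Ce^M$ on $Q$ by Cauchy's estimate. The second integral thus has modulus at most $Ce^M/(T\mu^2)\le CT^{-1/6}$.

For $T<e^{6M}$, a bound $CT^{-c/M}$ is trivial. Hence, for $z$ uniform on $Q$, the characteristic function $\Psi$ of $(\tau_l(z))_{l\le q}$ satisfies
$$|\Psi(t)|\le C|t|^{-c/j_q},\qquad t\in\mathbb R^q\setminus\{0\}.$$

Choose an integer $C_0\ge2/c$ and put $s_q=C_0qj_q$. The volumes of Euclidean unit balls are bounded uniformly in $q$, so
$$\int_{\mathbb R^q}|\Psi|^{s_q}\le\operatorname{vol}\{|t|\le1\}+C^{s_q}\int_{|t|>1}|t|^{-2q}\,dt\le C'^{\,s_q}.$$
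By Fourier inversion, any signed sum of $s_q$ independent copies of this vector has density at most $C^{s_q}$. For the given covariates, condition on all but $s_q$ of them. The joint law of those remaining is at most $C^{s_q}$ times the uniform law. This proves the first claim.

For the second, assume $\delta\le1$ and condition on all but one covariate. Apply Lemma 13 to $\tau_1-a$. Only bounded shifts $a$ matter, and $\tau_1$ is non-constant, so $M$ is a constant. ∎

**Proof of Theorem 6.** Decrease $k$, without changing $\Gamma_k(N)$, until $\lambda_k<\ln N$. Then $k\le D$. Put $K=K_k$. The numbers $b_1\ge\dots\ge b_K>0$ sum to $\Gamma_k(N)$, so
$$b_1+\dots+b_q\ge\frac qK(1+\gamma)mH,\qquad q\le K. \tag{7}$$
By hypothesis $\ln\omega=o(m/K)$. In particular, $\omega\le N$.

Call $y'\ne Y$ *confusable* if $|S_l(y')-S_l(Y)|<\omega e^{-b_l}$ for all $l\le K$.

*Step 1: other candidates lose.* Suppose $Y$ is regular and $y'\neq Y$ is not confusable. By Markov's inequality and Lemma 3(2), the probability that $y'$ scores at least as well as $Y$ is at most
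$$\Big(\int\sqrt{\pi_Y\pi_{y'}}\Big)^{N-1}\le(1-2m/N)^{N-1}\le e^{-m}.$$
A union bound over $2^m$ candidates tends to zero.

*Step 2: the list.* Let $P^\star$ be the true law of $Y$ given the covariates. By (2), $\theta^{(1)}\to\theta^\star$ in probability. The log-probabilities and the entropy in Algorithm 1 are $Cm$-Lipschitz in the parameter. By the law of large numbers, with probability tending to one, the list contains $Y$ and is contained in
$$\mathcal T=\{y':P^\star(y')\ge e^{-m(H+2\eta)}\}.$$
It remains to show that the expected number of confusable members of $\mathcal T$ tends to zero.

Put $s_q=C_0qj_q$, and note that $s_K=o(m)$. With $\delta_l=\omega e^{-b_l}$, inequality (7) shows that the first bound in Lemma 5 is at most
$$p_q=\exp\Big(-\frac qK\big[(1+\gamma)mH-o(m)\big]\Big),$$
where the $o(m)$ is uniform in $q$.

*Step 3: distant candidates.* Draw $Y'$ from $P^\star$, independently of $Y$ given the covariates. The expected number of confusable members of $\mathcal T$ at Hamming distance at least $s_K$ from $Y$ is at most
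$$e^{m(H+2\eta)}\,\mathbb P(Y'\text{ is confusable and at distance at least }s_K).$$
Given $(Y,Y')$, the covariates are independent. Their densities are bounded, since label probabilities are bounded below. By Lemma 5, the display is at most $e^{m(H+2\eta)}p_K\to0$.

*Step 4: nearby candidates.* Condition on $Y$. The covariates are again independent with bounded densities.

There are at most $m^C$ candidates at distance less than the constant $s_1$. By the second bound in Lemma 5, each is confusable with probability at most $Ce^{-cm/K}$. Their total contribution tends to zero, because $K\ln m=o(m)$.

Now let $q<K$ and consider distances in $[s_q,s_{q+1})$. Each such candidate is confusable with probability at most $p_q$. To count them, put $x=j_{q+1}/k\le1$ and $A=m/(kK)$, so that $A\to\infty$. We have
$$\frac K{q+1}\le Cx^{-d}.$$
This is trivial for bounded $k$. Under Assumption 2 it follows from $K\le(2k)^d$ and $q+1\ge j_{q+1}^d/d!$. The logarithm of the number of candidates is therefore at most
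$$s_{q+1}\ln\frac{em}{s_{q+1}}\le Cqk\,x\ln(CAx^{-d-1})\le\frac{qm}K\cdot\frac{C(1+\ln A)}A .$$
This is $o(qm/K)$ uniformly in $q$. These candidates contribute at most $\sum_{q\ge1}e^{-cqm/K}\to0$ in total. ∎

## Appendix B. Proofs of Examples

Write $h=\ln(F/(1-F))$ on $\mathbb R$. For a meromorphic link, $h'=F'/(F(1-F))$ is meromorphic. Its poles are the points where $F\in\{0,1\}$. They are non-real and simple, with non-zero integer residues. One pole is enough to control all the Taylor coefficients.

**Lemma 14.** *Under Assumption 2 there are fixed sets $U,E$ as in Lemma 13 with the following property. For every $k\geq1$ and every unit vector $(t_\alpha)_{1\le|\alpha|\le k}$, the function $f=\sum t_\alpha\varphi_\alpha$ satisfies*
$$\sup_U|\partial_1f|\le C^k,\qquad\max_E|\partial_1f|\ge C^{-k}.$$
*In particular, $r_j=\bar r_j$ for all $j$.*

**Proof.** Write $z=(w,z')$ and $\alpha=(a,\beta)$. As $\theta^\star$ is the first basis vector,
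$$\varphi_\alpha(z)=\frac{h^{(|\alpha|)}(w)\,w^az'^\beta}{\alpha!},\qquad f=\sum_\beta A_\beta(w)z'^\beta,\qquad A_\beta(w)=\sum_at_{a,\beta}\frac{w^ah^{(a+|\beta|)}(w)}{a!\,\beta!}.$$
Fix a pole $\zeta$ of $h'$, with residue $\kappa$. Take a circle $E_1$ about $\zeta$ whose closed disc contains no other pole. Choose a bounded, connected open set $U_1\supset[-B,B]\cup E_1$ whose closure contains no pole. In each other coordinate, take the unit circle for $E$ and the disc of radius $B+2$ for $U$.

On $U_1$, Cauchy's estimates give $|h^{(j)}|\le j!\,C^j$ for $j\ge1$. Together with $|\alpha|!/\alpha!\le d^{|\alpha|}$, this proves the upper bound.

For the lower bound, choose $\beta$ with $\max_a|t_{a,\beta}|\ge C^{-k}$, and let $\mu=\max_{E_1}|A_\beta'|$. Cauchy's formula on the torus gives $\max_E|\partial_1f|\ge\mu$.

The singular part of $h^{(j)}$ at $\zeta$ is $\kappa(-1)^{j-1}(j-1)!\,(w-\zeta)^{-j}$. Up to a function holomorphic on the disc, $A_\beta$ therefore equals
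$$V(w)=(w-\zeta)^{-|\beta|}\,P\Big(\frac w{w-\zeta}\Big),\qquad P(x)=\kappa\sum_at_{a,\beta}(-1)^{a+|\beta|-1}\frac{(a+|\beta|-1)!}{a!\,\beta!}\,x^a .$$
The ratio of factorials is at least $1/k$, so $P$ has a coefficient of modulus at least $C^{-k}$.

Since $w/(w-\zeta)=1+\zeta/(w-\zeta)$, we may also write
$$V(w)=\sum_{\nu=|\beta|}^kv_\nu(w-\zeta)^{-\nu}.$$
For $\nu\ge1$, the number $-\nu v_\nu$ is a Laurent coefficient of $A_\beta'$. Hence $|v_\nu|\le C^k\mu$. The term $v_0$ occurs only if $\beta=0$. In that case $P$ has no constant term, so $V(0)=0$, which gives $|v_0|\le C^k\mu$ too. Finally, as $\zeta\ne0$,
$$P(x)=\sum_{\nu=|\beta|}^kv_\nu\Big(\frac{x-1}\zeta\Big)^{\nu-|\beta|}.$$
Every coefficient of $P$ thus has modulus at most $C^k\mu$. It follows that $\mu\ge C^{-k}$. ∎

**Proof of Lemma 11.** A non-constant entire function omits at most one value. The logistic function takes every complex value except $0$ and $1$, including $-\epsilon/(1-2\epsilon)$. This verifies Assumption 2 for the listed links.

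Now let $\ln N=x\ell$, where $x$ is of exact order $(m/\ln n)^{1/(d+1)}$ and hence tends to infinity. Fix a small $\kappa>0$. Uniformly for $\kappa x\le j\le3x$, we have $\ln j=\frac{\ln m}{d+1}+o(\ln n)$, and so $\lambda_j=(1+o(1))j\ell$.

By monotonicity, the terms of $\Gamma(N)$ with $j\ge2x$ vanish. Those with $j<\kappa x$ contribute $O(\kappa^dx^{d+1}\ell)$. Using $\bar r_j\sim j^{d-1}/(d-1)!$ and then letting $\kappa\to0$, we obtain
$$\Gamma(N)\sim\frac\ell2\int_0^x\frac{t^{d-1}(x-t)}{(d-1)!}\,dt=\frac{(\ln N)^{d+1}}{2\,(d+1)!\,\ell^{\,d}} .$$
Since $\Gamma$ is monotone, equating this with $mH$ gives the stated value of $\ln N^\star$. ∎

**Proof of Lemma 12.** Let $w(z)$ be the true linear predictor. The Taylor coefficients of degree $j$ are non-zero multiples of $h^{(j)}(w(z))z^\beta$, one for each $\beta$ with $|\beta|\le j$. A non-trivial linear combination therefore has the form $\sum_{j=1}^Jp_j(z)h^{(j)}(w(z))$, where the $p_j$ are polynomials and $p_J\ne0$.

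Restrict it to a line parallel to the true slope on which $p_J$ does not vanish identically. Parameterise the line by $w$ and continue meromorphically. Both links are transcendental entire functions, so $h'$ has infinitely many poles by Picard's great theorem. At one of them $p_J$ is non-zero, and there the combination has a pole of order $J$. It is thus non-constant on the line and, by analyticity, on $Q$. No coefficient is discarded. ∎
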